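\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{A short consistency proof for doubly regularized\\ generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{glm-funk} estimator of Sondhi, Cheng and Shojaie combines the lasso with smoothing over a network of regions and a network of covariates. We give a short proof of its consistency theorem. One inequality bounds the objective from below near the target parameter, and convexity then locates every minimizer. The only probabilistic tool is Markov's inequality. The original curvature assumption cannot be satisfied as printed, so we work under a weaker one that can. We also display the effective sparsity factor that the original rate absorbs into its constant, and show that it is necessary. Asymptotic normality of the de-biased estimator follows under an additional condition on the de-biasing step.
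\end{abstract}

\section{Introduction}

Disease counts recorded by region reflect both local covariates and effects shared among neighboring regions. \citet{scs}, henceforth SCS, model such data by a generalized linear model (GLM) with one intercept per region. Their main theoretical result, on which their inference procedure rests, is the consistency bound
\begin{equation}\label{eq:rate}
\|\hat\alpha-\alpha^*\|_1+\|\hat\beta-\beta^*\|_1
=O_p\Big(\lambda+\frac{\gamma_p}{\lambda}\|J_p\beta^*\|_1\Big)
\end{equation}
for the intercepts $\alpha$ and coefficients $\beta$ (their Theorem 1). Its proof uses an entropy integral and a maximal inequality for sub-Gaussian outcomes, and a separate Bernstein argument for sub-exponential outcomes. It then rescales the estimator, analyzes two cases, and repeats both for the estimator itself.

We prove \eqref{eq:rate} without these steps. The noise adds only a linear term to the objective, so a bound on its coordinates is enough. The compatibility condition can be written as an inequality that holds in all directions, so the error never has to be placed in a cone. Together these give a lower bound on the objective over a whole ball, from which the theorem can be read off. No result of SCS is used.

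Section~\ref{sec:model} defines the estimator and reviews earlier arguments. Section~\ref{sec:asymp} states the results and explains three points in the original formulation that need care: the true parameter, the curvature assumption, and the constant in \eqref{eq:rate}. Section~\ref{sec:example} shows that the assumptions can be met and that the bound is attained. The theorems are proved in the Supplementary Material.

\section{GLMs with Feature and Unit Network Kernels}\label{sec:model}

Let $X$ be a fixed $n\times p$ design with columns $X_j$. Let $h:\mathbb R\to\mathbb R$ be convex and differentiable, and put $\mu=h'$. The outcomes $Y_1,\dots,Y_n$ are independent, with $\EE Y=\mu(\eta^0)$ and errors $\eps=Y-\EE Y$. Write $L_n$ for the Laplacian of the unit network and $J_p$ for the incidence matrix of the feature network. Given positive tuning parameters $\gamma_n,\gamma_p,\lambda,\delta$, put $Q=\gamma_n(L_n+\delta I_n)$. For $\theta=(\alpha,\beta)$ and $\eta=\alpha+X\beta$, define
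\[
\PP_n\ell(\theta)=\frac1n\sum_{i=1}^n\{h(\eta_i)-Y_i\eta_i\},\quad
\PP_n\cL(\theta)=\PP_n\ell(\theta)+\tfrac12\alpha^\top Q\alpha,\quad
\cR(\beta)=\|\beta\|_1+\frac{\gamma_p}{\lambda}\|J_p\beta\|_1 .
\]
The estimator $\hat\theta$ is any minimizer of $\PP_n\cL(\theta)+\lambda\cR(\beta)$. This is the setting and normalization of the proofs in SCS. With $\PP\ell$ and $\PP\cL$ denoting the expected losses,
\begin{equation}\label{eq:linear}
\PP_n\cL(\theta)=\PP\cL(\theta)-w^\top\theta,\qquad w=n^{-1}(\eps,\,X^\top\eps).
\end{equation}

\subsection{Related methods}

The proof in SCS adapts that of \citet{haris}, which builds on \citet[Chapter 6]{bvdg}. We know of no other proof of \eqref{eq:rate}. \citet{negahban} control the noise by a dual norm, as we do. They then confine the error to a restricted set, on which curvature is assumed. Their framework calls for a decomposable norm as the penalty. Here $\cR$ ignores $\alpha$, and it does not decompose over the active set when an edge leaves that set.

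The closest precedent for our argument is \citet[Section 5.3]{jn}. They analyze the least squares lasso under an inequality imposed on all vectors, and relate it to the compatibility condition. The robust null space property \citep[Chapter 4]{fr} has the same form. Our inequality \eqref{eq:margin} is a local version for a nonquadratic loss. Localizing a minimizer by convexity is classical; see \citet{hp} and, for the lasso, \citet{vdg08}. The expansion behind Theorem~\ref{thm:inference} is that of \citet{vdg14}. Our contribution is to combine these known devices so that the fusion penalty, the $n$ intercepts and the localization are handled in one calculation.

\section{Asymptotics and Inference}\label{sec:asymp}

\subsection{Asymptotics}

As in SCS, $n,p\to\infty$ and the \emph{target parameter} $\theta^*$ is a minimizer of $\PP\cL$. They define the \emph{true parameter} $\theta^0$ as the minimizer of $\PP\ell$. However, $(\eta^0-X\beta,\beta)$ minimizes $\PP\ell$ for every $\beta$. Their identity $\beta^0=\beta^*$ therefore selects one minimizer among many. We make the same selection by defining $\theta^0=(\eta^0-X\beta^*,\beta^*)$. The finite-sample bound below does not depend on this choice.

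For an increment $\Delta=(a,d)\in\mathbb R^n\times\mathbb R^p$, the excess risk is $\cE(\Delta)=\PP\cL(\theta^*+\Delta)-\PP\cL(\theta^*)\ge0$. Since $\nabla\PP\cL(\theta^*)=0$,
\begin{equation}\label{eq:bregman}
\cE(\Delta)=D(\Delta)+\tfrac12a^\top Qa,\qquad
D(\Delta):=\PP\ell(\theta^*+\Delta)-\PP\ell(\theta^*)-\nabla\PP\ell(\theta^*)^\top\Delta .
\end{equation}
Fix a set $S$ of $s\ge1$ features, and put
\[
N(\Delta)=\|a\|_1+\cR(d),\qquad
u(\Delta)=\tfrac12\|a\|_1+\|d_S\|_1,\qquad
B=\|\beta^*_{S^c}\|_1+\frac{\gamma_p}{\lambda}\|J_p\beta^*\|_1 .
\]
The following assumptions are numbered as in SCS and are implied by theirs. Assumptions~\ref{a:loss} and~\ref{a:scaling} are needed only for inference. The constants in Assumptions~\ref{a:tails}--\ref{a:design} do not depend on $n$.

\begin{assumption}[Tail behaviour]\label{a:tails}
$\EE\exp(|\eps_i|/K)\le2$ for all $i$.
\end{assumption}

This includes their sub-Gaussian alternative, $\EE\exp(\eps_i^2/K_0^2)\le C_0$. Indeed, $|z|\le1+z^2$ gives $\EE\exp(|\eps_i|/K_0)\le eC_0$, and by Jensen's inequality we may take $K=K_0\log_2(eC_0)$.

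\begin{assumption}[Loss function properties]\label{a:loss}
$0<1/U'\le\mu'\le C_\mu$, and $\mu'$ is $C_{\mu'}$-Lipschitz.
\end{assumption}

\begin{assumption}[Design scaling]\label{a:design}
$|X_{ij}|\le R$ for all $i,j$, and $\log p\le n$.
\end{assumption}

\begin{assumption}[Compatibility condition]\label{a:comp}
For some seminorm $\|\cdot\|$ and some $\phi>0$, we have $u(\Delta)\le\sqrt s\,\|\Delta\|/\phi$ whenever $N(\Delta)\le4u(\Delta)$.
\end{assumption}

Written out, $N\le4u$ is their cone $\|d_{S^c}\|_1+(\gamma_p/\lambda)\|J_pd\|_1\le\|a\|_1+3\|d_S\|_1$. The noise level $\rho$ in the next assumption is, in SCS, a sufficiently large multiple of $\sqrt{\log p/n}$. We allow any $\rho\ge KR\sqrt{\log p/n}$, which is the lower limit in the proof of their Lemma 4.

\begin{assumption}[Restricted strong convexity]\label{a:rsc}
We have $\lambda\ge8\rho$ and, for some $c>0$,
\[
\cE(\Delta)\ge c\|\Delta\|^2\quad\text{whenever}\quad
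N(\Delta)\le M^*:=\frac{16\kappa\lambda^2+2\lambda B}{\rho},
\qquad\text{where }\kappa:=\frac{s}{c\phi^2}.
\]
\end{assumption}

SCS require this with $D$ in place of $\cE$, and with a norm. By \eqref{eq:bregman}, their version implies ours. It is in fact never satisfied, because $D(-Xd,d)=0$ for all $d$, so their theorems hold vacuously as printed. We make no use of this. Their argument needs only the lower bound on $\cE$, and that bound can hold.

\begin{assumption}[Sparsity]\label{a:sparse}
$\beta^0$ vanishes outside $S$.
\end{assumption}

\begin{assumption}[Penalty scaling]\label{a:scaling}
$\lambda=O(\sqrt{\log p/n})$ and $\|Q\alpha^0\|_2=o(\sqrt n)$.
\end{assumption}

\begin{theorem}[Consistency]\label{thm:consistency}
Let Assumptions~\ref{a:tails} and~\ref{a:design}--\ref{a:rsc} hold, and put $r=\kappa\lambda+B$. With probability at least $1-\pi_n$, where $\pi_n=2p^{-2/3}+2ne^{-2R\sqrt{n\log p}}\to0$, every minimizer $\hat\theta$ satisfies
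\begin{equation}\label{eq:main}
N(\hat\theta-\theta^*)+\frac3\lambda\,\cE(\hat\theta-\theta^*)\le12r .
\end{equation}
In particular, if Assumption~\ref{a:sparse} also holds, then on the same event
\begin{equation}\label{eq:explicit}
\|\hat\alpha-\alpha^*\|_1+\|\hat\beta-\beta^*\|_1
\le12\Big(\kappa\lambda+\frac{\gamma_p}{\lambda}\|J_p\beta^*\|_1\Big).
\end{equation}
\end{theorem}

The proof in SCS arrives at the bound $64\kappa\lambda+8(\gamma_p/\lambda)\|J_p\beta^*\|_1$, and obtains \eqref{eq:rate} by absorbing the effective sparsity $\kappa$ into the constant. Thus \eqref{eq:explicit} is their theorem with that constant displayed. Section~\ref{sec:example} shows that $\kappa$ cannot be omitted when it grows. Since Assumption~\ref{a:loss} is not used, Theorem~\ref{thm:consistency} also applies to the logistic and Poisson losses, which violate it.

\subsection{Inference}

Let $\hat\eta=\hat\alpha+X\hat\beta$, $\hat W=\operatorname{diag}\mu'(\hat\eta)$, $\hat\Sigma=X^\top\hat WX/n$ and $V=X^\top\operatorname{Cov}(Y)X/n$. Fix a coordinate $j$. Following \citet{jm}, SCS let $m$ minimize $m^\top\hat\Sigma m$ subject to $\|\hat\Sigma m-e_j\|_\infty\le q$, and set
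\[
\hat b_j=\hat\beta_j+n^{-1}(Xm)^\top\{Y-\mu(\hat\eta)\}.
\]
Their Theorem 2 asserts asymptotic normality with no condition on $q$ or $m$. Its proof shows that the remainders are $o_p(1)$ before multiplication by $\sqrt n$, which is not enough. Under Assumptions~\ref{a:tails}--\ref{a:scaling} as stated here, normality can fail (Section~\ref{sec:example}). We therefore add a condition of the kind used by \citet{vdg14}.

\begin{assumption}[De-biasing]\label{a:debias}
We have $r\sqrt{\log p}\to0$ and $q=O(\sqrt{\log p/n})$. The program for $m$ is feasible with probability tending to one. There are nonrandom vectors $m_0$ with
\[
\|m-m_0\|_1=o_p(1/\sqrt{\log p}),\qquad \|Xm_0\|_\infty=O(1),\qquad \liminf m_0^\top Vm_0>0 .
\]
\end{assumption}

\begin{theorem}[Asymptotic Normality]\label{thm:inference}
Under Assumptions~\ref{a:tails}--\ref{a:debias},
\[
\frac{\sqrt n\,(\hat b_j-\beta^0_j)}{(m^\top Vm)^{1/2}}\longrightarrow_d\mathcal N(0,1).
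\]
If $\operatorname{Var}(Y_i)=\mu'(\eta_i^0)$ for all $i$, then $V$ may be replaced by $\hat\Sigma$.
\end{theorem}

\section{Analysis of a Linear Example}\label{sec:example}

Take $h(t)=t^2/2$ and $Y=Xv+\eps$, where $v$ is the indicator vector of $S$ and the $\eps_i$ are uniform random signs. Let $s\log p=o(\sqrt n)$, $\gamma_n\delta\ge n$, $q=2\sqrt{\log p/n}$ and $\lambda=8\rho=8q$. Suppose that no feature edge leaves $S$. We may then take $\theta^*=\theta^0=(0,v)$, and $B=0$. Suppose also that $|X_{ij}|\le1$ and that $\Sigma=X^\top X/n$ satisfies
\begin{equation}\label{eq:design}
\Sigma_{jj}\ge\tfrac12\quad(j\in S),\qquad |\Sigma_{jk}|\le q\quad(j\ne k).
\end{equation}
Matrices of signs with this property exist, even for $p\gg n$: by Hoeffding's inequality, each of the $\binom p2$ pairs of random columns violates it with probability at most $2p^{-2}$.

\paragraph{The assumptions hold.}
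Take $K=2$ and $R=1$. We have $2\cE(\Delta)=\|a+Xd\|_2^2/n+a^\top Qa$, where $\|a+Xd\|_2^2\ge\frac12\|Xd\|_2^2-\|a\|_2^2$ and $a^\top Qa\ge n\|a\|_2^2$. If $N\le4u$, then Cauchy--Schwarz and $sq\to0$ give, for large $n$,
\[
4\cE\ge\|a\|_1^2+d^\top\Sigma d
\ge\|a\|_1^2+\frac{\|d_S\|_1^2}{2s}-q\|d\|_1^2
\ge\frac{u^2}{3s}-16qu^2\ge\frac{u^2}{4s}.
\]
So Assumptions~\ref{a:tails}--\ref{a:scaling} hold with $\|\cdot\|=\cE^{1/2}$, $c=1$, $\phi=1/4$ and $\kappa=16s$. For a sign matrix, $m=(1-q)e_j$ is feasible. It is optimal because every feasible $m$ has $m^\top\Sigma m\ge(e_j^\top\Sigma m)^2\ge(1-q)^2$. With this solution, Assumption~\ref{a:debias} holds for $m_0=m$.

\paragraph{The factor $\kappa$ is needed.}
Suppose $\|w\|_\infty\le\lambda/3$, an event whose probability tends to one by Lemma~\ref{lem:noise} below. Write $\hat\theta-\theta^*=(a,d)$. If $\|d\|_1<1$, then $\hat\beta_S>0$. The objective is then differentiable at $\hat\theta$ in the direction $(0,v)$, so
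\[
\big|n^{-1}(Xv)^\top a+(\Sigma v)^\top d\big|=\big|s\lambda-n^{-1}v^\top X^\top\eps\big|\ge2s\lambda/3 .
\]
For large $n$, the entries of $Xv/n$ and $\Sigma v$ are at most $2$ in absolute value. Hence $\|\hat\theta-\theta^*\|_1\ge\min(1,s\lambda/3)=\kappa\lambda/48$.

\paragraph{Normality needs a further condition.}
Let $X=\operatorname{diag}(X_0,1)$, where $X_0$ is an $(n-1)\times(p-1)$ sign matrix as above, and let $p\notin S$. Then \eqref{eq:design} still holds. For $j=p$, the program separates over the two blocks and gives $Xm=(1-q)ne_n$. By Theorem~\ref{thm:consistency},
\[
\hat b_p=\hat\beta_p+(1-q)(\eps_n-\hat\alpha_n-\hat\beta_p)=\eps_n+o_p(1),
\]
which converges in law to a random sign.

\section{Discussion}

Consistency of \texttt{glm-funk} needs only a bound on the coordinates of the noise, the triangle inequality and convexity. The unit network enters solely through the excess risk.

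The compatibility condition inherited from SCS is nevertheless demanding, because it controls all $n$ intercepts in $\ell_1$. By \eqref{eq:ridge} below, the assumptions of Theorem~\ref{thm:inference} force $\gamma_n\delta\ge\sqrt n$ for large $n$, and hence $\|\alpha^0\|_2\to0$. Inference in the presence of spatial effects that do not vanish would require different assumptions, and is not addressed here.

\begin{thebibliography}{10}

\bibitem[B\"uhlmann and van de Geer(2011)]{bvdg}
P. B\"uhlmann and S. van de Geer. \emph{Statistics for High-Dimensional Data}. Springer, 2011.

\bibitem[Foucart and Rauhut(2013)]{fr}
S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem[Haris et~al.(2019)]{haris}
A. Haris, N. Simon, and A. Shojaie. Generalized sparse additive models. arXiv:1903.04641, 2019.

\bibitem[Hjort and Pollard(1993)]{hp}
N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Research report, University of Oslo, 1993.

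\bibitem[Javanmard and Montanari(2013)]{jm}
A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional statistical models. In \emph{Advances in Neural Information Processing Systems}, pages 1187--1195, 2013.

\bibitem[Juditsky and Nemirovski(2010)]{jn}
A. Juditsky and A. Nemirovski. Accuracy guarantees for $\ell_1$-recovery. arXiv:1008.3651, 2010.

\bibitem[Negahban et~al.(2012)]{negahban}
S. N. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science}, 27(4):538--557, 2012.

\bibitem[Sondhi et~al.(2024)]{scs}
A. Sondhi, S. Cheng, and A. Shojaie. Doubly regularized generalized linear models for spatial observations with high-dimensional covariates. arXiv:2401.15793, 2024.

\bibitem[van de Geer(2008)]{vdg08}
S. van de Geer. High-dimensional generalized linear models and the lasso. \emph{Annals of Statistics}, 36(2):614--645, 2008.

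\bibitem[van de Geer et~al.(2014)]{vdg14}
S. van de Geer, P. B\"uhlmann, Y. Ritov, and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Annals of Statistics}, 42(3):1166--1202, 2014.

\end{thebibliography}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Technical proofs}

\subsection*{Control of empirical process}

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{a:tails} and~\ref{a:design}, if $\lambda\ge8KR\sqrt{\log p/n}$, then $P(\|w\|_\infty>\lambda/3)\le\pi_n$.
\end{lemma}

\begin{proof}
For $|t|\le1$, the exponential series and $\EE\eps_i=0$ give
\[
\EE e^{t\eps_i/K}\le1+t^2\big(\EE e^{|\eps_i|/K}-1\big)\le e^{t^2}.
\]
Take $t=\sqrt{\log p/n}$. By independence, $\EE\exp\{\pm tX_j^\top\eps/(KR)\}\le e^{nt^2}=p$. Markov's inequality now yields
\[
P(|X_j^\top\eps|>n\lambda/3)\le2p^{1-8/3},\qquad
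P(|\eps_i|>n\lambda/3)\le2e^{-n\lambda/(3K)}\le2e^{-2R\sqrt{n\log p}}.
\]
Sum over $j$ and $i$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:consistency}}

Work on the event $\|w\|_\infty\le\lambda/3$. By \eqref{eq:linear}, $\hat\theta-\theta^*$ minimizes the convex function
\[
\Phi(\Delta)=\cE(\Delta)-w^\top\Delta+\lambda\{\cR(\beta^*+d)-\cR(\beta^*)\}.
\]
Let $\Delta=(a,d)$ be any point with $N(\Delta)\le M^*$. Either $u<N/4$, or Assumptions~\ref{a:comp} and~\ref{a:rsc} give $u^2\le\kappa\cE$. Thus
\begin{equation}\label{eq:margin}
u\le N/4+\sqrt{\kappa\cE}.
\end{equation}
By the triangle inequality,
\begin{equation}\label{eq:triangle}
\cR(\beta^*+d)-\cR(\beta^*)\ge\|d_{S^c}\|_1-\|d_S\|_1+\frac{\gamma_p}{\lambda}\|J_pd\|_1-2B=N-2u-2B .
\end{equation}
Since $|w^\top\Delta|\le\lambda N/3$ and $2\lambda\sqrt{\kappa\cE}\le\cE/2+2\kappa\lambda^2$, we obtain
\begin{equation}\label{eq:growth}
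\Phi\ge\cE-\frac{\lambda N}3+\lambda\Big(\frac N2-2\sqrt{\kappa\cE}-2B\Big)
\ge\frac{\cE}2+\frac\lambda6\,(N-12r).
\end{equation}
Now $\lambda\ge8\rho$ gives $M^*\ge16r>12r$, so $\Phi>0$ on the sphere $N=M^*$. The convex set $\{\Phi\le0\}$ contains $0$ and misses this sphere, so it lies inside it. This set also contains $\hat\theta-\theta^*$, and \eqref{eq:growth} at that point gives \eqref{eq:main}. Under Assumption~\ref{a:sparse} we have $\beta^*_{S^c}=0$, which gives \eqref{eq:explicit}. \qed

\subsection*{Proof of Theorem~\ref{thm:inference}}

We first compare the target and true intercepts. Apply Assumptions~\ref{a:comp} and~\ref{a:rsc} to $\Delta=(t\mathbf 1,0)$ with $t>0$ small. Since $L_n\mathbf 1=0$ and $\mu'\le C_\mu$, \eqref{eq:bregman} gives $n^2t^2/4\le\kappa(C_\mu+n\gamma_n\delta)t^2/2$. Also $\kappa=o(\sqrt n)$, because $\kappa\lambda\le r\to0$ and $\lambda\ge8\rho$. So for large $n$,
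\begin{equation}\label{eq:ridge}
\gamma_n\delta\ge\frac n{2\kappa}-\frac{C_\mu}n\ge\sqrt n .
\end{equation}
The map $\alpha\mapsto\PP\cL(\alpha,\beta^*)$ is $\gamma_n\delta$-strongly convex. Its gradient is $0$ at $\alpha^*$ and $Q\alpha^0$ at $\alpha^0$. Therefore $\|\alpha^*-\alpha^0\|_2\le\|Q\alpha^0\|_2/(\gamma_n\delta)\to0$.

Put $\eta^*=\alpha^*+X\beta^*$, so that $\eta^*-\eta^0=\alpha^*-\alpha^0$. By \eqref{eq:bregman}, Assumption~\ref{a:loss} and \eqref{eq:main},
\[
\|\hat\eta-\eta^*\|_2^2\le2nU'\cE(\hat\theta-\theta^*)=O_p(n\lambda r)=o_p(\sqrt n).
\]
Together with \eqref{eq:main}, these bounds give
\begin{equation}\label{eq:rates}
\|\hat\beta-\beta^0\|_1=O_p(r),\qquad
\|\hat\alpha-\alpha^0\|_2=o_p(1),\qquad
\|\hat\eta-\eta^0\|_2^2=o_p(\sqrt n).
\end{equation}

By Taylor's theorem, $Y-\mu(\hat\eta)=\eps-\hat W(\hat\eta-\eta^0)+\xi$ with $\|\xi\|_1\le\frac12C_{\mu'}\|\hat\eta-\eta^0\|_2^2$. Substituting,
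\begin{align*}
\sqrt n\,(\hat b_j-\beta_j^0)
={}&\frac{(Xm_0)^\top\eps}{\sqrt n}
+\frac{(m-m_0)^\top X^\top\eps}{\sqrt n}
+\sqrt n\,(e_j-\hat\Sigma m)^\top(\hat\beta-\beta^0)\\
&+\frac{(Xm)^\top\{\xi-\hat W(\hat\alpha-\alpha^0)\}}{\sqrt n}.
\end{align*}
The last three terms are bounded in absolute value by
\[
\sqrt n\,\|m-m_0\|_1\|w\|_\infty,\qquad
\sqrt n\,q\,\|\hat\beta-\beta^0\|_1,\qquad
\|Xm\|_\infty\Big(\frac{\|\xi\|_1}{\sqrt n}+C_\mu\|\hat\alpha-\alpha^0\|_2\Big).
\]
We have $\|X(m-m_0)\|_\infty\le R\|m-m_0\|_1=o_p(1)$, so $\|Xm\|_\infty=O_p(1)$. All three bounds are then $o_p(1)$, by Lemma~\ref{lem:noise}, \eqref{eq:rates} and Assumptions~\ref{a:scaling}--\ref{a:debias}.

The first term is a sum of independent centered variables. Its variance $m_0^\top Vm_0$ is bounded away from zero, and the third absolute moments of the summands add up to $O(n^{-1/2})$. Lyapunov's central limit theorem applies. The variances of the $Y_i$ are bounded, so $m^\top Vm=m_0^\top Vm_0+o_p(1)$, and Slutsky's theorem proves the first claim. If $\operatorname{Var}(Y_i)=\mu'(\eta^0_i)$, then
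\[
|m^\top(\hat\Sigma-V)m|\le C_{\mu'}\|Xm\|_\infty^2\,n^{-1/2}\|\hat\eta-\eta^0\|_2=o_p(1),
\]
which proves the second. \qed

\section{$\ell_2$ feature network smoothing}

Replace $\|J_p\beta\|_1$ in the objective by any convex penalty $P(\beta)\ge0$, such as $\frac12\beta^\top L_p\beta$ for the feature Laplacian $L_p$. Redefine $N(\Delta)=\|\Delta\|_1$ and $B=\|\beta^*_{S^c}\|_1+\gamma_pP(\beta^*)/(2\lambda)$. Since $P(\beta^*+d)-P(\beta^*)\ge-P(\beta^*)$, the lower bound $N-2u-2B$ in \eqref{eq:triangle} remains valid. The proofs use only this bound and the convexity of the penalty. Hence \eqref{eq:main} and Theorem~\ref{thm:inference} hold with these definitions.

\end{document}
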